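\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\mU}{{\bf U}}
\newcommand{\mA}{{\bf A}}
\newcommand{\mX}{{\bf X}}
\newcommand{\mY}{{\bf Y}}
\newcommand{\mR}{{\bf R}}
\numberwithin{equation}{section}
\title[Empirical measures of weighted sums]{Sharp conditions for almost sure convergence of empirical measures of weighted sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask when the empirical CDF of the coordinates of $\mU^{(n)}(X_1,\dots,X_n)^T$ converges to the normal CDF with probability one, for every sequence of $r_n\times n$ matrices whose entries and whose departures from row orthonormality decay at prescribed monotone rates. The theorem of Bercu and Bryc on this question was withdrawn in 2022. We give sufficient conditions, which are also necessary when $r_n\leq n/2$, in three settings with standardized variables: for each i.i.d. sequence with a moment of order $p>2$; for the class of independent sequences with bounded moments of order $p>2$; and for each i.i.d. sequence with finite variance, when the effective size of the entries is of order $n^{-1/2}(\log n)^\gamma$, $\gamma\geq0$. In particular, for $r_n\leq n/2$ we determine the rates for which finite variance alone is enough in the i.i.d. case.
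\end{abstract}

\maketitle

\section{Results}

Massey, Miller and Sinsheimer \cite{MMS} found an almost sure Central Limit Theorem (CLT) for trigonometric weighted sums of i.i.d. variables with moments of all orders. Bercu and Bryc \cite{BB} stated an extension to independent variables with bounded third moments, and to all weight matrices with logarithmically small entries and almost orthogonal rows. Their argument applies a strong law for sequences to a triangular array, and the theorem was later withdrawn \cite{BBerr}. Almost sure convergence was proved by Meckes \cite[Theorem 2]{Meckes} for the Fourier matrix, when the variables are bounded or satisfy a transportation inequality. Bobkov and G\"otze \cite{BG} bound the deviations of empirical CDFs under Poincar\'e and logarithmic Sobolev inequalities. For a single weighted sum, the trade-off between moments and weights is classical, see \cite{CL,Teicher}. We know of no earlier necessary and sufficient conditions for the empirical measures, and our purpose is to supply them.

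Fix integers $r_n\nearrow\infty$ and sequences $a_n\searrow0$, $b_n\searrow0$, where monotonicity is not strict, $b_n=0$ is allowed, and $a_n\geq n^{-1/2}$ for large $n$. The last restriction is natural, as the rows will have length close to one. A sequence of real $r_n\times n$ matrices $\mU^{(n)}=[u_{k,j}^{(n)}]$ is \emph{admissible} if for some $C$ and all large $n$
\begin{align}
\max_{k,j}|u_{k,j}^{(n)}|&\leq Ca_n,\label{i}\\
\max_{k,l}\Big|\sum_{j=1}^nu_{k,j}^{(n)}u_{l,j}^{(n)}-\delta_{k,l}\Big|&\leq Cb_n.\label{ii}
\end{align}
Admissible sequences $\mU^{(n,1)},\dots,\mU^{(n,d)}$ are \emph{jointly admissible} if, in addition,
\begin{equation}\label{iii}
\max_{i\neq i'}\max_{k,l}\Big|\sum_{j=1}^nu_{k,j}^{(n,i)}u_{l,j}^{(n,i')}\Big|\leq Cb_n.
\end{equation}
The hypotheses of \cite{BB} correspond to $a_n=b_n=(\log(1+r_n))^{-1-\delta}$.

Throughout, $X_1,X_2,\dots$ are independent real random variables that are \emph{standardized}, i.e. $E(X_j)=0$ and $E(X_j^2)=1$. In the i.i.d. case we write $X=X_1$. Let $\Phi$ be the standard normal CDF, and put $S_{n,k}^{(i)}=\sum_ju_{k,j}^{(n,i)}X_j$. We say that $(X_j)$ \emph{satisfies the ASCLT} if for every $d\geq1$ and all jointly admissible sequences, with probability one,
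\begin{equation}\label{Concl}
\lim_{n\to\infty}\sup_{x\in\RR^d}\Big|\frac1{r_n}\sum_{k=1}^{r_n}1_{\{S_{n,k}^{(1)}\leq x_1,\dots,S_{n,k}^{(d)}\leq x_d\}}-\Phi(x_1)\cdots\Phi(x_d)\Big|=0.
\end{equation}
This property refers to the whole class of matrices with the given rates. Whenever we show that it fails, it fails already for $d=1$.

The rates enter through
\[
\beta_n=b_n+\frac1{r_n},\qquad \alpha_n=\min\{a_n,\sqrt{\beta_n}\},\qquad
\Lambda(t)=\sup_{n\geq1}n^{\min\{1,\,\alpha_nt,\,\beta_nt^2\}},\quad t\geq0.
\]
We think of $\alpha_n$ as the effective size of the entries.

\begin{theorem}[Almost sure CLT]\label{T1}
Let $(X_j)$ be i.i.d. and standardized.
\begin{enumerate}
\item Suppose $E|X|^p<\infty$ for some $p>2$. Then $(X_j)$ satisfies the ASCLT if
\begin{equation}\label{A}
\beta_n\log n\to0
\end{equation}
and
\begin{equation}\label{L}
E\Lambda(L|X|)<\infty\quad\text{for every }L>0.
\end{equation}
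\item Conversely, if $r_n\leq n/2$ for large $n$ and $(X_j)$ satisfies the ASCLT, then \eqref{A} and \eqref{L} hold.
\end{enumerate}
\end{theorem}

Condition \eqref{L} is easy to evaluate. If $m(t)$ is the number of $n$ with $\alpha_nt\geq1$, then $\Lambda(t)\geq m(t)$. So \eqref{L} implies
\begin{equation}\label{one}
\sum_nP(\alpha_n|X|\geq\eps)<\infty\quad\text{for every }\eps>0.
\end{equation}
Suppose $\alpha_n\log n$ is eventually nonincreasing. Then for large $t$ and $n>m(t)$ we have $\alpha_nt\log n\leq\log(m(t)+1)$, so
\begin{equation}\label{Lam}
m(t)\leq\Lambda(t)\leq m(t)+1,
\end{equation}
and \eqref{L} is equivalent to \eqref{one}. Both conditions depend only on the orders of magnitude of $\alpha_n,\beta_n$. For $\alpha_n\asymp n^{-1/p}$ they say that $E|X|^p<\infty$. In general \eqref{L} is stronger. For example, if $\alpha_n\asymp(\log n)^{-3/4}$ and $\beta_n\asymp(\log n)^{-5/4}$, then $\log\Lambda(t)\asymp t^{3/2}$, while $\log m(t)\asymp t^{4/3}$.

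The next result, with $p=3$, gives the rates under which the statement of \cite{BB} becomes true.

\begin{theorem}\label{T2}
Fix $p>2$. If \eqref{A} holds and $\sum_n\alpha_n^p<\infty$, then every independent standardized sequence with $\sup_jE|X_j|^p<\infty$ satisfies the ASCLT. If $r_n\leq n/2$ for large $n$ and one of the two conditions fails, then some such sequence does not satisfy the ASCLT.
\end{theorem}

At the second moment a further condition appears. It comes from the joint effect of the $\kappa_n$ largest observations, where, for large $n$,
\[
\kappa_n=\Big\lceil\frac{\log n}{\log(1/\beta_n)}\Big\rceil.
\]

\begin{theorem}\label{T3}
Let $(X_j)$ be i.i.d. and standardized, and suppose that $\alpha_n\asymp n^{-1/2}(\log n)^\gamma$ for some $\gamma\geq0$. Then $(X_j)$ satisfies the ASCLT if \eqref{A} holds,
\begin{equation}\label{B}
E\big(X^2\log^{2\gamma}(e+|X|)\big)<\infty,
\end{equation}
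and
\begin{equation}\label{C}
n\alpha_nE\big(|X|;\ \alpha_n\kappa_n|X|>\eps\big)\to0\quad\text{for every }\eps>0.
\end{equation}
If $r_n\leq n/2$ for large $n$, all three conditions are necessary.
\end{theorem}

\begin{corollary}\label{C1}
If $r_n\leq n$, $\alpha_n=O(n^{-1/2})$ and $\beta_n=O(n^{-c})$ for some $c>0$, then every standardized i.i.d. sequence satisfies the ASCLT. If $r_n\leq n/2$ for large $n$, this conclusion holds for no other rates.
\end{corollary}

When $\alpha_n\geq cn^{-1/p}$, condition \eqref{L} itself gives $E|X|^p<\infty$. Hence, for $r_n\leq n/2$, Theorems \ref{T1} and \ref{T3} decide the question for every standardized law whenever $\alpha_n\asymp n^{-s}(\log n)^\gamma$ for some real $s,\gamma$. For laws with no moment of order above two and general $\alpha_n$, we do not obtain a complete criterion.

The proofs are in Section \ref{S:proofs}. Before them we look at three special cases.

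\subsection{Application to logarithmic weights}
\begin{corollary}
Let $a_n=b_n=(\log(1+r_n))^{-1-\delta}$ with $\delta>0$ and $r_n\leq n/2$ for large $n$. Let $(X_j)$ be i.i.d. and standardized.
\begin{enumerate}
\item If $(\log r_n)^{1+\delta}/\log n$ does not tend to infinity, the ASCLT fails, whatever the law of $X$.
\item If $r_n\geq n^c$ for some $c>0$ and large $n$, the ASCLT holds if and only if $E\exp(L|X|^{1/(1+\delta)})<\infty$ for every $L>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Here $\alpha_n\asymp\beta_n\asymp a_n$. In the first case \eqref{A} fails. In the second, $\alpha_n\asymp\beta_n\asymp(\log n)^{-1-\delta}$, and we use Theorem \ref{T1} with \eqref{Lam}.
\end{proof}

\subsection{Application to matrices with orthonormal rows}
Let $b_n=0$, so that $\beta_n=1/r_n$. If $cn\leq r_n\leq n$, Corollary \ref{C1} applies to every $a_n\to0$. So for such matrices the i.i.d. case needs only finite variance and entries that tend to zero uniformly. With few rows, finite variance is not enough even when the entries are as small as possible.

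\begin{corollary}\label{C3}
Let $a_n=n^{-1/2}$, $b_n=0$ and $r_n\asymp(\log n)^s$ with $s>1$. A standardized i.i.d. sequence satisfies the ASCLT if and only if
\begin{equation}\label{tail}
t^2P(|X|>t)=o\Big(\frac{\log\log t}{\log t}\Big)\quad\text{as }t\to\infty.
\end{equation}
\end{corollary}
\begin{proof}
Apply Theorem \ref{T3} with $\gamma=0$ and $\kappa_n\asymp\log n/\log\log n$. With $t=\eps\sqrt n/\kappa_n$, condition \eqref{C} becomes $tE(|X|;|X|>t)=o(\log\log t/\log t)$. By Markov's inequality in one direction and integration of the tail in the other, this is equivalent to \eqref{tail}.
\end{proof}

\subsection{Application to periodograms}
Let $K_n$ be an arbitrary set of $r_n$ integers in $[1,n/2)$, and let $F_n$ be the empirical CDF of the ordinates $n^{-1}|\sum_{j\leq n}X_je^{2\pi ijk/n}|^2$, $k\in K_n$.

\begin{corollary}
With probability one $\sup_{x\geq0}|F_n(x)-(1-e^{-x})|\to0$ in each of the following cases:
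\begin{enumerate}
\item $r_n/\log n\to\infty$ and $\sup_jE|X_j|^p<\infty$ for some $p>2$;
\item $r_n/\log n\to\infty$ and the $X_j$ are i.i.d. and satisfy \eqref{tail};
\item $r_n\geq n^c$ for some $c>0$ and large $n$, and the $X_j$ are i.i.d.
\end{enumerate}
\end{corollary}
\begin{proof}
The matrices $[\sqrt{2/n}\cos(2\pi jk/n)]$ and $[\sqrt{2/n}\sin(2\pi jk/n)]$, $k\in K_n$, are jointly admissible with $a_n=n^{-1/2}$, $b_n=0$. So \eqref{Concl} holds with $d=2$ by Theorem \ref{T2}, Theorem \ref{T3} and Corollary \ref{C1}, respectively. In the second case $\kappa_n=O(\log n/\log\log n)$, and \eqref{C} follows as in Corollary \ref{C3}. It remains to apply the continuous map $(x,y)\mapsto(x^2+y^2)/2$.
\end{proof}

\section{Proofs}\label{S:proofs}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mX=(X_1,\dots,X_n)^T$. The constants $C,c>0$ may change from line to line, and $N$ always runs over powers of $2$.

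For an admissible sequence, \eqref{ii} gives $\|\mU^{(n)}\|^2\leq1+Cr_nb_n\leq Cr_n\beta_n$. Hence there is $c_0>0$ such that, for large $n$, the matrix $\mA_n=c_0r_n^{-1/2}\mU^{(n)}$ and its columns $A_1,\dots,A_n$ satisfy
\begin{equation}\label{norm}
\max_j|A_j|\leq\alpha_n,\qquad\|\mA_n\|^2\leq\beta_n,\qquad\sum_j|A_j|^2\leq1.
\end{equation}

\subsection{Proof of sufficiency in Theorems \ref{T1} and \ref{T2}}
We use two lemmas. The first disposes of the bounded part of the variables by convex concentration, as in \cite[Theorem 2]{Meckes}. Let $\mX^M$ be the vector with coordinates $X_j1_{\{|X_j|>M\}}-E(X_j;|X_j|>M)$, $j\leq n$.

\begin{lemma}\label{L1}
Assume \eqref{A}, and let $(X_j^2)$ be uniformly integrable. Suppose that for every admissible sequence, every $\eta\in(0,1]$ and all large $M$,
\begin{equation}\label{goal}
\limsup_{n\to\infty}|\mA_n\mX^M|\leq\eta\quad\text{a.s.}
\end{equation}
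Then $(X_j)$ satisfies the ASCLT.
\end{lemma}
\begin{proof}
Let $d=1$ and fix $x\in\RR$. The function $f_n(z)=r_n^{-1}\sum_k((\mU^{(n)}z)_k-x)_+$ is convex on $\RR^n$, and
\[
|f_n(z)-f_n(z')|\leq c_0^{-1}|\mA_n(z-z')|\leq c_0^{-1}\sqrt{\beta_n}\,|z-z'|.
\]
Talagrand's inequality \cite{Talagrand} says that a convex $K$-Lipschitz function of independent variables, each confined to an interval of length $\ell$, differs from its mean by more than $t$ with probability at most $C\exp(-ct^2/(K\ell)^2)$, with universal $C,c$. The coordinates of $\mX-\mX^M$ lie in intervals of length $2M$. So by \eqref{A} and the Borel--Cantelli lemma,
\[
f_n(\mX-\mX^M)-Ef_n(\mX-\mX^M)\to0\quad\text{a.s.}
\]
For large $M$ we also have $E|\mA_n\mX^M|^2\leq\sup_jE(X_j^2;|X_j|>M)\leq\eta^2$. With \eqref{goal} this gives $\limsup|f_n(\mX)-Ef_n(\mX)|\leq2\eta/c_0$ a.s., and $\eta$ is arbitrary.

By Lindeberg's theorem, $(\mU^{(n)}\mX)_{k_n}$ is asymptotically standard normal for every choice of $k_n$, and its second moments are bounded. Therefore $Ef_n(\mX)\to\int(y-x)_+\,d\Phi(y)$. Thus, with probability one, $f_n(\mX)$ has this limit for all rational $x$. As functions of $x$ these expressions are convex and the limit is differentiable, so the right derivatives converge at every point. This is the convergence of the empirical CDF to $\Phi$.

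For general $d$ and a unit vector $\xi\in\RR^d$, the sequence $\sum_i\xi_i\mU^{(n,i)}$ is admissible by \eqref{iii}. Apply the case $d=1$ to a countable dense set of such $\xi$ containing the coordinate vectors. Almost surely the $d$-variate empirical measures are then tight, and every limit point has the standard normal characteristic function. The limiting CDF is continuous, so the convergence is uniform.
\end{proof}

The second lemma is a deviation inequality for $|\mA_n\mY|$. The use of a Gaussian integral over a restricted set, and of a shift of that set, is due to Spokoiny \cite{Sp13}, \cite[Section B.7]{Sp24}. Our variables need not have a sub-Gaussian Laplace transform with a small constant on the relevant range, so we replace that bound by a Bernoulli mixture.

\begin{lemma}\label{L2}
Let $n\geq2$, $\eta\in(0,1]$ and $\la=64\eta^{-2}\log n$. Assume \eqref{norm} and $\la\beta_n\leq1$. If $\mY$ has independent coordinates such that
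\begin{equation}\label{hyp}
E\Big(Y_j^2\exp\big(\la\min\{\alpha_n|Y_j|,\beta_nY_j^2\}\big)\Big)\leq\eta^2/32,\qquad j\leq n,
\end{equation}
then $P(|\mA_n(\mY-E\mY)|\geq\eta)\leq2n^{-2}$.
\end{lemma}
\begin{proof}
Write $\alpha,\beta$ for $\alpha_n,\beta_n$, and put $v=\eta^2/32$, $\tau=v\la\beta\leq1$. Let $|s|\leq\la\alpha$ and $y=s^2/(\la\beta)$. Then $|sY_j|\leq y/4+\la\min\{\alpha|Y_j|,\beta Y_j^2\}$, so Taylor's formula gives
\[
Ee^{sY_j}\leq1+sEY_j+\tfrac12\tau ye^{y/4}.
\]
Moreover $|sEY_j|\leq|s|\sqrt v\leq\sqrt y\leq(1+y)/2$. Since $e^{-x}(1+x)\leq1$, we get
\begin{equation}\label{mgf}
Ee^{s(Y_j-EY_j)}\leq1+\tau ye^y\leq1+\tau(e^{2y}-1)=Ee^{2y\chi_j},
\end{equation}
where the $\chi_j$ are independent Bernoulli variables with mean $\tau$.

Let $Z=\mA_n(\mY-E\mY)$ and $\theta=\sqrt{\la/8}$. Let $g$ be a standard normal vector in $\RR^{r_n}$, independent of everything else, and put
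\[
\Gamma_\rho=\{x:\max_j|\langle x,A_j\rangle|\leq\rho\theta\alpha\}.
\]
For $g\in\Gamma_2$ we may use \eqref{mgf} with $s=\theta\langle g,A_j\rangle$. This gives
\[
E\big(e^{\theta\langle g,Z\rangle};g\in\Gamma_2\big)\leq Ee^{\langle Qg,g\rangle},\qquad Q=\frac1{4\beta}\sum_j\chi_jA_jA_j^T.
\]
We have $0\leq Q\leq I/4$, so the integral over $g$ equals $\det(I-2Q)^{-1/2}\leq e^{2\operatorname{tr}Q}$. As $|A_j|^2\leq\beta$, and $e^x-1\leq2x$ on $[0,1/2]$,
\begin{equation}\label{up}
E\big(e^{\theta\langle g,Z\rangle};g\in\Gamma_2\big)\leq\prod_j\Big(1+\tau\big(e^{|A_j|^2/(2\beta)}-1\big)\Big)\leq e^{\tau/\beta}=e^{\la\eta^2/32}.
\end{equation}

Now fix $z$ with $|z|\geq\eta$ and let $h=\theta\eta z/|z|$. Then $h+\Gamma_1\subset\Gamma_2$. The set $\Gamma_1$ is symmetric, and $P(g\notin\Gamma_1)\leq2ne^{-\theta^2/2}\leq1/2$. Shifting the Gaussian integral by $h$, and using symmetry and $\cosh\geq1$, we obtain
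\[
E\big(e^{\theta\langle g,z\rangle};g\in\Gamma_2\big)\geq e^{\theta\langle h,z\rangle-|h|^2/2}E\big(e^{\langle g,\theta z-h\rangle};g\in\Gamma_1\big)\geq\tfrac12e^{\la\eta^2/16}.
\]
Comparison with \eqref{up} yields $P(|Z|\geq\eta)\leq2e^{-\la\eta^2/32}=2n^{-2}$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorems \ref{T1} and \ref{T2}]
In both theorems, for every $L>0$,
\begin{equation}\label{common}
\sup_jE|X_j|^p<\infty,\qquad\sup_jE\Lambda(L|X_j|)<\infty,\qquad\sum_jP(L\alpha_j|X_j|\geq1)<\infty.
\end{equation}
In Theorem \ref{T1} the last property is \eqref{one}. In Theorem \ref{T2} it follows from Markov's inequality. There monotonicity also gives $\alpha_n\leq Cn^{-1/p}$, so $\Lambda(t)\leq C(1+t^p)$ by the argument for \eqref{Lam}.

We verify \eqref{goal}. Fix $\eta$, and take $\la$ as in Lemma \ref{L2}. Choose $p'\in(2,p)$, and set $q=p'/(p'-2)$, $L=64q\eta^{-2}$ and $t_n=1/(L\alpha_n)$. For $n$ so large that $t_n>M$, put
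\begin{equation}\label{split}
Y_j=X_j1_{\{M<|X_j|\leq t_n\}},\qquad R_j=X_j1_{\{|X_j|>t_n\}},\qquad j\leq n.
\end{equation}
Then $\mX^M=(\mY-E\mY)+\mR-E\mR$. For $0\leq t\leq t_n$ we have $q\la\min\{\alpha_nt,\beta_nt^2\}\leq\log\Lambda(Lt)$. By H\"older's inequality, the left side of \eqref{hyp} is at most
\[
\big(M^{p'-p}E|X_j|^p\big)^{2/p'}\big(E\Lambda(L|X_j|)\big)^{1/q}.
\]
This is below $\eta^2/32$ for large $M$, uniformly in $j$ and $n$. By \eqref{A}, Lemma \ref{L2} applies for large $n$, so $\limsup|\mA_n(\mY-E\mY)|\leq\eta$ a.s.

Since $t_n\nearrow\infty$, the last part of \eqref{common} shows that almost surely $\mR=0$ for large $n$. Finally, by the Cauchy--Schwarz inequality,
\[
|\mA_nE\mR|^2\leq\beta_n\sum_{j\leq n}P(|X_j|>t_n)\leq\beta_n\sum_{j\geq1}P(L\alpha_j|X_j|\geq1)\to0.
\]
Lemma \ref{L1} ends the proof.
\end{proof}

\subsection{Proof of sufficiency in Theorem \ref{T3}}
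Put
\[
Q_n=\alpha_n^2\sum_{j\leq n}X_j^21_{\{|X_j|>n^{1/4}\}},\qquad W_n(\eps)=\alpha_n\sum_{j\leq n}|X_j|1_{\{\alpha_n\kappa_n|X_j|>\eps\}}.
\]
Condition \eqref{C} says that $EW_n(\eps)\to0$. For any fixed $K$ and large $n$,
\[
Q_n\leq\frac Cn\sum_{j\leq n}X_j^2\log^{2\gamma}(e+|X_j|)1_{\{|X_j|>K\}},
\]
with $C$ independent of $K$. So \eqref{B} and the strong law of large numbers give
\begin{equation}\label{Q}
Q_n\to0\quad\text{a.s. and in mean}.
\end{equation}
In particular $\alpha_n\max_{j\leq n}|X_j|\to0$ a.s. For large $n$ we have $\kappa_n\leq\log n$. Monotonicity of $\alpha_n$ and $\beta_n$ gives, for large $N$,
\begin{equation}\label{dyad}
\alpha_n\kappa_n\leq2\alpha_N\kappa_N,\qquad N\leq n<2N.
\end{equation}
The next lemma is a weak-to-strong law of the type introduced in \cite{KZ}.

\begin{lemma}\label{L3}
Under \eqref{B} and \eqref{C}, $W_n(\eps)\to0$ a.s. for every $\eps>0$.
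\end{lemma}
\begin{proof}
Let $\zeta_j=\alpha_N|X_j|1_{\{\alpha_N\kappa_N|X_j|>\eps/2\}}$ for $j\leq2N$. By \eqref{dyad}, $W_n(\eps)\leq\sum_j\zeta_j$ for $N\leq n<2N$. Also $\sum_jE\zeta_j\to0$ and $\max_j\zeta_j\to0$ a.s. Put
\[
\Delta_N=N^{-1}+NE\min\{1,\alpha_N|X|\}^3,\qquad s=\Delta_N^{1/6}.
\]
Splitting the sum at $N\asymp x^2\log^{2\gamma}(e+x)$, we see that $\sum_NN\min\{1,\alpha_Nx\}^3\leq C+Cx^2\log^{2\gamma}(e+x)$. Hence $\sum_N\Delta_N<\infty$.

For large $N$, the probability that two of the $\zeta_j$ exceed $s$ is at most $(2s^{-3}\Delta_N)^2=4\Delta_N$. For fixed $t>0$ and large $N$, the inequality $e^x\leq1+2x$ on $[0,1]$ gives
\[
P\Big(\sum_j\zeta_j1_{\{\zeta_j\leq s\}}>t\Big)\leq\exp\Big(\frac{2\sum_jE\zeta_j-t}s\Big)\leq e^{-t/(2s)}\leq C_t\Delta_N.
\]
So almost surely $\sum_j\zeta_j\leq t+\max_j\zeta_j$ for large $N$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{T3}]
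Fix $\eta\in(0,1]$, and let $D=64\eta^{-2}$, $\la=D\log n$ and $H=17+2\gamma$. Take any $M$ with $eE(X^2;|X|>M)\leq\eta^2/64$. We use the decomposition \eqref{split} with a new level $t_n$, which exceeds $n^{1/4}$ for large $n$. By Lemmas \ref{L1} and \ref{L2}, it is enough to check \eqref{hyp} for large $n$ and to show that $|\mA_n\mR|+|\mA_nE\mR|\to0$ a.s. We divide the indices $n$ into two sets.

\smallskip
\emph{Case 1: $\beta_n\geq(\log n)^{-H}$.} Take $t_n=\eps/(\alpha_n\kappa_n)$ with $\eps=1/(4HD)$. Then
\[
|\mA_n\mR|+|\mA_nE\mR|\leq W_n(\eps)+EW_n(\eps)\to0\quad\text{a.s.}
\]
Here $\kappa_n\geq\log n/(H\log\log n)$, so $\la\alpha_nt_n\leq\frac14\log\log n$. Hence the left side of \eqref{hyp} is at most
\begin{equation}\label{case1}
\eta^2/64+(\log n)^{1/4}\,t_n\,E(|X|;\ \la\alpha_n|X|>1).
\end{equation}
Let $m=\lfloor n/\log n\rfloor$. Then $\alpha_m\asymp\alpha_n\sqrt{\log n}$, and $\kappa_m\geq\log m/(H\log\log n)$ because $\beta_m\geq\beta_n$. So $\alpha_m\kappa_m\geq\la\alpha_n$ for large $n$, and \eqref{C} gives
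\[
E(|X|;\ \la\alpha_n|X|>1)\leq\frac{EW_m(1)}{m\alpha_m}\leq\frac{C\sqrt{\log n}}{n\alpha_n}.
\]
The second term of \eqref{case1} is thus at most $C(\log n)^{3/4}/(\kappa_nn\alpha_n^2)$, which tends to zero. This proves \eqref{hyp}.

\smallskip
\emph{Case 2: $\beta_n<(\log n)^{-H}$.} Take $t_n=1/(\la\alpha_n)$. Now \eqref{hyp} is immediate, and
\[
|\mA_nE\mR|\leq\sqrt{n\beta_n}/t_n\leq C(\log n)^{1+\gamma-H/2}\to0.
\]
Let $J=\{j\leq n:|X_j|>t_n\}$. Each index belongs to $J$ with probability $p_n\leq\la^2\alpha_n^2$. Also $\#J\leq\la^2Q_n$, so almost surely $\#J\leq\la^2$ for large $n$.

Call distinct indices $i,j$ \emph{neighbors} if $|\langle A_i,A_j\rangle|>\alpha_n^2/\la^2$. By \eqref{norm}, $\sum_j\langle A_i,A_j\rangle^2\leq\beta_n\alpha_n^2$, so each index has at most $\beta_n\la^4/\alpha_n^2$ neighbors. Call $j$ \emph{exposed} if it has a neighbor $i<j$ among the first $\lfloor\la^2\rfloor$ elements of $J$. There are at most $\beta_n\la^6/\alpha_n^2$ exposed indices, and whether $j$ is exposed is determined by $X_1,\dots,X_{j-1}$.

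Let $\nu$ be the number of exposed indices in $J$, and $z=\beta_n^{-1/2}$. By successive conditioning, the product of $z^{1_J(j)}/(1+p_n(z-1))$ over the exposed $j$ has mean one. Therefore $Ez^\nu\leq\exp(z\beta_n\la^8)\leq e$ for large $n$, and
\[
P(\nu\geq4\kappa_n)\leq e\beta_n^{2\kappa_n}\leq en^{-2}.
\]
So almost surely $\nu<4\kappa_n$ for large $n$. The exposed indices then contribute to $\mA_n\mR=\sum_{j\in J}A_jX_j$ a vector of length at most $4\eps+W_n(\eps)$, for every $\eps>0$. When $\#J\leq\la^2$, no two of the other elements of $J$ are neighbors. The squared length of their contribution is therefore at most
\[
\alpha_n^2\sum_{j\in J}X_j^2+\frac{\alpha_n^2}{\la^2}\Big(\sum_{j\in J}|X_j|\Big)^2\leq2Q_n.
\]
By \eqref{Q} and Lemma \ref{L3}, $|\mA_n\mR|\to0$ a.s.
\end{proof}

\subsection{Proof of necessity in Theorems \ref{T1}, \ref{T2} and \ref{T3}}
In the next two lemmas we assume that $r_n\leq n/2$ for large $n$, and that \eqref{Concl} holds a.s. with $d=1$ for every admissible sequence.

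\begin{lemma}\label{L4}
Let $w_n\in\RR^n$ be supported on $\{j\leq n/2\}$, with $\max_j|w_{n,j}|\leq\alpha_n$ and $|w_n|^2\leq\beta_n$. Then $\langle w_n,\mX\rangle\to0$ a.s.
\end{lemma}
\begin{proof}
Let $m=\lceil n/2\rceil$. The $m\times m$ matrix with entries $m^{-1/2}(\cos(2\pi jk/m)+\sin(2\pi jk/m))$ is orthogonal. Placing $r_n$ of its rows in the last $m$ coordinates, we get orthonormal vectors $e_1,\dots,e_{r_n}\in\RR^n$ with entries bounded by $2/\sqrt n$. Their supports are disjoint from that of $w_n$. Let $\bar e$ be their average, and choose $\rho\in[0,1]$ with $2\rho-\rho^2=\min\{1,r_n|w_n|^2\}$. The rows
\[
u_k^\pm=e_k-\rho\bar e\pm w_n,\qquad k\leq r_n,
\]
have entries bounded by $4a_n$, and for either choice of sign
\[
\langle u_k^\pm,u_l^\pm\rangle-\delta_{k,l}=|w_n|^2-\frac{2\rho-\rho^2}{r_n}=\Big(|w_n|^2-\frac1{r_n}\Big)_+\leq b_n.
\]
We thus have two admissible sequences. Their empirical measures are translates of each other by $2\langle w_n,\mX\rangle$, and both converge to the standard normal law.
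\end{proof}

For $N\geq8$ let $B_N=\{j:N/8<j\leq N/4\}$. Let $1\leq\ell\leq N/8$ and $0\leq\omega\leq\alpha_N$ satisfy $\ell\omega^2\leq\beta_N$. A \emph{test vector} with parameters $(\ell,\omega)$ is a random vector $w$, independent of $(X_j)$, that equals $\pm\omega$ with independent symmetric signs on a uniformly chosen $\ell$-element subset of $B_N$, and vanishes elsewhere.

\begin{lemma}\label{L5}
For every $\eps>0$ and any test vectors $w=w^{(N)}$, given along an infinite set of $N$, the probability of the event
\[
\big\{P\big(|\langle w,\mX\rangle|\geq\eps\bigm|X_1,X_2,\dots\big)\geq N^{-3/4}\big\}
\]
tends to zero.
\end{lemma}
\begin{proof}
For $N/2<n\leq N$ let the $w_n$ be independent copies of $w^{(N)}$, and let $w_n=0$ for the remaining $n$. By monotonicity of $\alpha_n,\beta_n$, Lemma \ref{L4} applies to every realization. By Fubini's theorem, $\max_{N/2<n\leq N}|\langle w_n,\mX\rangle|\to0$ a.s. On the displayed event, this maximum is at least $\eps$ with conditional probability at least $1-\exp(-N^{1/4}/2)$.
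\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(2)]
\emph{Step 1: condition \eqref{one}.} Apply Lemma \ref{L4} to $\alpha_n$ times the coordinate vector with index $\lfloor n/2\rfloor$. We get
\begin{equation}\label{single}
\alpha_{2j}X_j\to0\quad\text{a.s.}
\end{equation}
The second Borel--Cantelli lemma and monotonicity give \eqref{one}.

\emph{Step 2: condition \eqref{A}.} If it fails, then by monotonicity $\beta_N\log N\geq\delta$ for some $\delta\in(0,1]$ and infinitely many $N$. Take $\ell=N/8$ and $\omega=(\delta/(N\log N))^{1/2}$. Since $P(|X|\geq1)>0$, there is $c>0$ such that, with probability tending to one, $|X_j|\geq1$ for at least $k=\lceil cN\rceil$ indices in $B_N$. Let $\sigma_i$ be independent symmetric signs. On this event, the contraction principle for Rademacher sums \cite[Theorem 4.4]{LT} gives
\[
P\big(|\langle w,\mX\rangle|>\omega\sqrt{k\log N}\bigm|X_1,X_2,\dots\big)\geq\tfrac12P\big(|\sigma_1+\dots+\sigma_k|>\sqrt{k\log N}\big).
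\]
The right side is $N^{-1/2+o(1)}$ by Stirling's formula, and $\omega\sqrt{k\log N}\geq\sqrt{c\delta}$. This contradicts Lemma \ref{L5}.

\emph{Step 3: a tail bound.} Let $G(t)=P(|X|\geq t)$ and fix $\eps>0$. We claim that for all large $N$, all integers $k\geq1$ and all $t>0$,
\begin{equation}\label{claim}
t\min\{\alpha_Nk,\sqrt{\beta_Nk}\}\geq\eps\quad\Longrightarrow\quad G(t)\leq8N^{-1/(2k)}.
\end{equation}
Suppose that this fails for infinitely many $N$, with $k,t$ depending on $N$. Then $k\leq\log N$ and $G(t)\geq N^{-1/2}$. By Chebyshev's inequality, with probability tending to one, $|X_j|\geq t$ for at least $G(t)N/16\geq2k$ indices in $B_N$.

Take $\ell=k$ and $\omega=\min\{\alpha_N,\sqrt{\beta_N/k}\}$. On the event just described, $w$ is supported on such indices, with the signs of the $X_j$, with conditional probability at least $(G(t)/8)^k\geq N^{-1/2}$. In that case $\langle w,\mX\rangle\geq k\omega t\geq\eps$, contrary to Lemma \ref{L5}.

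\emph{Step 4: condition \eqref{L}.} Fix $L\geq1$ and $t>0$, and let $\phi=\min\{\alpha_nLt,\beta_nL^2t^2\}$. If $\phi\geq1/8$, then $n\leq m(8Lt)$, with $m(\cdot)$ as in \eqref{Lam}. If $\phi<1/8$, choose $N\leq n<2N$ and $k=\lfloor1/(8\phi)\rfloor\geq1/(16\phi)$. The premise of \eqref{claim} holds with $\eps=1/(16L)$. Hence $G(t)\leq8N^{-4\phi}$ for $n\geq n_0(L)$, and so $n^\phi\leq4G(t)^{-1/4}$. Altogether,
\[
\Lambda(Lt)\leq n_0(L)+m(8Lt)+4G(t)^{-1/4}.
\]
By Step 1, $Em(8L|X|)<\infty$. Since $P(G(|X|)\leq x)\leq x$, we also have $E\,G(|X|)^{-1/4}\leq4/3$. This proves \eqref{L}.
\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{T2}]
If \eqref{A} fails, symmetric signs give a counterexample by Theorem \ref{T1}(2). Suppose $\sum\alpha_n^p=\infty$, so that $\sum\alpha_{2j}^p=\infty$. For large $j$ let $X_j$ be symmetric, with $|X_j|=1/\alpha_{2j}$ with probability $\alpha_{2j}^p$, and $|X_j|=c_j$ otherwise. Here $c_j\leq1$ is chosen to make the variance one. Then $E|X_j|^p\leq2$, but $\alpha_{2j}|X_j|=1$ infinitely often a.s. This contradicts \eqref{single}, whose derivation did not use identical distributions.
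\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{T3}]
Theorem \ref{T1}(2) gives \eqref{A} and \eqref{one}. The latter is equivalent to \eqref{B}, so \eqref{Q} holds. By \eqref{dyad}, it remains to show that $EW_N(\eps)\to0$ for every $\eps>0$. For large $n$,
\begin{equation}\label{WQ}
EW_n(\eps)\leq\kappa_nEQ_n/\eps.
\end{equation}
So we may restrict attention to those $N$ for which $\kappa_N\geq4h$, where $h=2\gamma+2$. Put
\[
k=\lfloor\kappa_N/(4h)\rfloor,\qquad\ell=\lfloor\beta_N/\alpha_N^2\rfloor,\qquad\omega=\alpha_N.
\]
For large $N$ we have $1\leq\ell\leq N/8$, and by \eqref{A}, $\ell/N\geq c\beta_N(\log N)^{-2\gamma}\geq\beta_N^h$. As $\kappa_N\leq2\log N/\log(1/\beta_N)$, this gives $(\ell/N)^k\geq N^{-1/2}$. In particular $\ell\geq\sqrt N\geq k$.

Let $\Sigma_i$ be the sum of the $i$ largest $|X_j|$, $j\in B_N$, and condition on $(X_j)$. The support of $w$ contains the $k$ indices that make up $\Sigma_k$ with probability at least $(8\ell/(eN))^k$, because $\ell(\ell-1)\cdots(\ell-k+1)\geq(\ell/e)^k$. Given the support, the signs at these indices match with probability at least $2^{-k}$. Independently of this, the other terms have a nonnegative sum with probability at least $1/2$. Thus $\langle w,\mX\rangle\geq\alpha_N\Sigma_k$ with conditional probability at least $N^{-1/2}/2$. By Lemma \ref{L5}, $\alpha_N\Sigma_k\to0$ in probability. The same is true of $\alpha_N\Sigma_{\kappa_N}\leq8h\alpha_N\Sigma_k$.

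Let $W'$ be the part of the sum $W_N(\eps)$ with $j\in B_N$. If $\alpha_N\Sigma_{\kappa_N}<\eps$, then $W'$ has fewer than $\kappa_N$ nonzero terms, so $W'\leq\alpha_N\Sigma_{\kappa_N}$. Hence $W'\to0$ in probability. Since $\operatorname{Var}(W')\leq EQ_N\to0$, we conclude that $EW_N(\eps)=8EW'\to0$.
\end{proof}

\subsection{Proof of Corollary \ref{C1}}
Under the stated conditions $\alpha_n\asymp n^{-1/2}$ and $\kappa_n$ is bounded. So \eqref{C} follows from \eqref{WQ}, and Theorem \ref{T3} applies with $\gamma=0$.

For the converse, note that if $x_i\geq1$ and $\sum p_ix_i^2<1$, then there is a symmetric standardized law with mass at least $p_i$ on $\{-x_i,x_i\}$ for every $i$. Suppose that $n\alpha_n^2$ is unbounded. Take $x_i=1/\alpha_{n_i}$ and $p_i=1/n_i$ along a sufficiently sparse sequence on which $n\alpha_n^2\to\infty$. Then $n_iP(\alpha_{n_i}|X|\geq1)\geq1$. The terms of \eqref{one} are nonincreasing, so that series diverges for $\eps=1$.

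Suppose finally that $\alpha_n\asymp n^{-1/2}$, but $\beta_n=O(n^{-c})$ holds for no $c>0$. Then $\kappa_n$ is unbounded. Take $x_i=1/(\alpha_{n_i}\kappa_{n_i})$ and $p_i=\kappa_{n_i}/n_i$ along a sufficiently sparse sequence on which $\kappa_n\to\infty$. Then $p_ix_i^2\leq1/\kappa_{n_i}$, while $EW_{n_i}(1/2)\geq1$. So \eqref{C} fails. \qed

\end{document}
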